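\documentclass[10pt]{amsart}

\usepackage{enumerate,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorems \ref{upper} and \ref{lower}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sep}{Sep}

\begin{document}

\title{Optimal Class Separation for a Single Nonlinear Node with Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far apart a reservoir computer with one nonlinear node and a delay line of length $N$ can place the average states of two classes of spike trains, if the node may be any $L$-Lipschitz function. For feedback gain $\alpha<1/L$ and classes at transport distance $\eps$, we determine the worst case up to a factor $\eps^{o(1)}$, uniformly in $N$ and in time. For binary inputs and fixed $N$ the answer is $\eps^{1+o(1)}$ when $\alpha L\leq 1/2$. Above this threshold the exponent is $\frac12+\frac{\log 2}{2\log(1/\alpha L)}$.
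\end{abstract}

\maketitle

\section{Introduction}

A single nonlinear node with a delay line is among the simplest reservoir computers \cite{appeltant}. DiMarco \cite{dimarco} proved that its output is a Lipschitz function of its input when the node $f$ is $L$-Lipschitz and the feedback gain satisfies $\alpha L<1/\sqrt2$. He also carried over to this structure the separation metric of \cite{goodman,gibbons}, whose numerator $C_d(t)$ measures the distance between the average states of the input classes. He left open whether that metric is useful here, and pointed to the difficulty of proving lower bounds. Such bounds have since been obtained for pairs of inputs to \emph{linear} reservoirs, with a delay \cite{clabaut} or with random connections \cite{boutaib}. We know of none for the class averages of a nonlinear node.

For any fixed node there are very different classes with the same average state (Remark \ref{fixed}). So we ask the following. \emph{If two classes of spike trains are at distance $\eps$, how large can $C_d(t)$ be made by the best $L$-Lipschitz node?} The distance between classes is the transport distance $W$ of Definition \ref{classdef}, which is the quantity that the Lipschitz condition places above $C_d(t)$.

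\begin{mainresult}
Suppose the inputs take values in $\{0,\dots,m-1\}$ and $\alpha L<1$. For $0<\eps\leq1$ put
\begin{equation}\label{gamma}
D=\frac{\log m}{\log(1/\alpha L)},\qquad
\Gamma(\eps,N)=\eps^{1+D/2}\sqrt{N+\eps^{-\min(1,D)}}.
\end{equation}
There are a time $t$ and two classes with $W\geq\eps$ such that every $L$-Lipschitz node has $C_d(t)\leq C\,\Gamma(\eps,N)$. Conversely, for every $\tau>0$, every $t$, and any two classes with $W\geq\eps$, some periodic $L$-Lipschitz node has $C_d(t)\geq c_\tau\,\eps^{\tau}\,\Gamma(\eps,N)$. The constants do not depend on $\eps$, $N$, $t$, or the classes.
\end{mainresult}

In particular, the worst case is not improved by lengthening the delay line until $N$ reaches about $\eps^{-\min(1,D)}$. For shorter lines the exponent of $\eps$ is $\max\{1,(D+1)/2\}$.

The closest mathematical result is the quantitative Cram\'er--Wold theorem of Bobkov and G\"otze \cite{bobkov}. If two laws on the unit ball of $\R^n$ are at transport distance $\eps$, then some $1$-Lipschitz function of a one-dimensional projection has means that differ by at least a multiple of $\eps^{(n+2)/2}$; see \cite{nilesweed,zighem} for the optimal exponents in such comparisons. That theorem does not apply to a node, which must use the same scalar function at every step and receives its own output. Once these restrictions are overcome, the Fourier argument of \cite{bobkov} gives the exponent $(D+2)/2$. The improvement to $(D+1)/2$ comes from square-root cancellation on a random Cantor set that the node itself computes. Related uses of random Cantor sets occur in restriction theory \cite{laba}.

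Section \ref{uppersection} constructs the classes that are hardest to separate, and Section \ref{lowersection} constructs the nodes. Section \ref{sepsection} draws the consequences for the separation metric. It also shows that injective nodes attain the optimal exponent for fixed $N$ when $\alpha L\leq 1/m$.

\section{Preliminaries}

\subsection{Notation and definitions}

Fix $\alpha,\beta\in(0,1)$ and $L>0$ with $\rho=\alpha L<1$. Fix $m\geq2$ and let $A=\{0,\dots,m-1\}$. An \textit{input} is a sequence $u(1),\dots,u(t)$ in $A$, extended by $u(s)=0$ for $s\leq0$. A \textit{node} is an $L$-Lipschitz function $f:\R\to\R$ with $f(0)=0$. (The condition $f(0)=0$ does not affect the answer; see Remark \ref{offset}.) The bars $|\cdot|$ denote Euclidean length. The letters $c,C$ denote positive constants that depend only on $m,\alpha,\beta,L$ unless we say otherwise.

\begin{definition}[{\cite[Definition 2.1]{dimarco}}]
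The \textit{state} $x^{(u)}(t)=(x_1(t),\dots,x_N(t))$ of the reservoir is given by
\[
x_i(0)=0,\qquad x_1(t)=f(\alpha x_N(t-1)+\beta u(t)),\qquad x_{i+1}(t)=x_i(t-1).
\]
\end{definition}

Let $\Omega$ be the set of sequences $a=(a_0,a_1,\dots)$ in $A$ with finitely many nonzero terms. Let $\zero$ be the zero sequence and $S$ the shift, $(Sa)_j=a_{j+1}$. Write $a|k=a_0\cdots a_{k-1}$, and regard finite words as elements of $\Omega$ by appending zeros. For $a\neq a'$ let $a\wedge a'$ be the least $j$ with $a_j\neq a_j'$. We give $\Omega$ the metric
\[
\dist(a,a')=\sum_{j\geq0}\rho^j|a_j-a_j'|,
\]
in which its box dimension is the number $D$ of \eqref{gamma}. Note that $m=\rho^{-D}$.

The coordinate $x_i(t)$ depends only on the $i$th \textit{thread} of the input,
\[
\pi_iu=\big(u(t-i+1-jN)\big)_{j\geq0}\in\Omega .
\]
More precisely, let $\mathcal G$ be the set of $\rho$-Lipschitz functions $g:\R\to\R$ with $g(0)=0$. The formula $g(y)=(\alpha/\beta)f(\beta y)$ identifies the nodes with $\mathcal G$, and
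\[
x_i^{(u)}(t)=\frac\beta\alpha\,G_g(\pi_iu),\qquad\text{where}\quad G_g(\zero)=0,\quad G_g(a)=g\big(a_0+G_g(Sa)\big).
\]
Put $R=m/(1-\rho)$. Induction shows that $g$ is only evaluated on $[-R,R]$, and that
\begin{equation}\label{basic}
|G_g(a)-G_g(a')|\leq\rho\dist(a,a'),\qquad
\|G_g-G_{g'}\|_\infty\leq\frac{\sup_{[-R,R]}|g-g'|}{1-\rho}.
\end{equation}
By repeated reflection, the restriction of $g$ to $[-R,R]$ extends to a periodic member of $\mathcal G$. So every node produces the same states as some periodic node.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline\hline
$\rho=\alpha L$ & loop gain\\ \hline
$D$ & dimension of the space $\Omega$ of threads\\ \hline
$\pi_iu$ & the part of the input $u$ that determines $x_i(t)$\\ \hline
$G_g(a)$ & rescaled state produced by the thread $a$\\ \hline
$a\wedge a'$ & first index at which $a$ and $a'$ differ\\ \hline
\end{tabular}
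\end{center}

\subsection{Classes of inputs}

A \textit{class} is a probability law on the inputs of length $t$. A finite set of inputs is identified with its uniform law. From now on $u$ and $v$ are random inputs drawn from two classes. For $h:\Omega\to\R$ put
\[
\lambda_i(h)=\E\, h(\pi_iu)-\E\, h(\pi_iv).
\]

\begin{definition}\label{classdef}
The \textit{inter-class distance} \cite[Definition 4.1]{dimarco} of two classes is
\[
C_d(t)=\tfrac12\big|\E\, x^{(u)}(t)-\E\, x^{(v)}(t)\big|
=\frac{\beta}{2\alpha}\Big(\sum_{i=1}^N\lambda_i(G_g)^2\Big)^{1/2}.
\]
Let $W_i$ be the maximum of $\lambda_i(h)$ over all $1$-Lipschitz $h:\Omega\to\R$, that is, the Kantorovich distance between the laws of $\pi_iu$ and $\pi_iv$. The \textit{transport distance} of the classes is $W=\big(\frac1N\sum_iW_i^2\big)^{1/2}$.
\end{definition}

By \eqref{basic}, every node has $C_d(t)\leq\frac12L\beta\sqrt N\,W$. Our question is how far this inequality can be reversed.

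\begin{remark}\label{fixed}
The node has to depend on the classes. Fix $f$, let $t=2N$, and choose three words of length $2$. For each word, form the input that carries it in all $N$ threads. The three states are multiples of $(1,\dots,1)$, so one is a convex combination of the other two. This gives two classes with $W\geq\rho$ and $C_d(t)=0$.
\end{remark}

\subsection{Classical results}\label{tools}

We use the following results without proof. For a bounded set $V\subset\R^n$, let $\mathrm w(V)=\E\sup_{y\in V}\mathbf g\cdot y$, where $\mathbf g$ is a standard Gaussian vector.

\begin{enumerate}[(a)]
\item (Chevet's inequality \cite[Theorem 8.7.1]{vershynin}.) If $\Xi$ is an $N\times n$ matrix of independent uniform signs, then $\E\sup_{y\in V}|\Xi y|\leq C\big(\sqrt N\sup_{y\in V}|y|+\mathrm w(V)\big)$ with $C$ absolute.
\item (Dudley's inequality \cite[Section 8.1]{vershynin}.) If $V$ can be covered by $\mathcal N(\eta)$ Euclidean balls of radius $\eta$, then $\mathrm w(V)\leq C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$ with $C$ absolute.
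\item (Entropy of Lipschitz functions \cite{kolmogorov}.) For each $\eta>0$, the set $\mathcal G$ has an $\eta$-net of size at most $e^{C/\eta}$ for the supremum norm on $[-R,R]$.
\item (Radon inversion \cite[Chapter I]{helgason}.) Let $n\geq3$ be odd and $\chi\in C_c^\infty(\R^n)$. For a unit vector $\omega$, let $h_\omega(y)$ be the integral of $\chi$ over the hyperplane $\{z:\omega\cdot z=y\}$. Then $\chi(z)=c_n\E_\omega h_\omega^{(n-1)}(\omega\cdot z)$, where $\omega$ is uniform on the sphere and $c_n\in\R$ depends only on $n$.
\end{enumerate}

\section{An upper bound on inter-class distance}\label{uppersection}

The hardest classes differ in one old letter of each thread, and that letter is a random function of the more recent ones.

\begin{theorem}\label{upper}
For every $N\geq1$ and $0<\eps\leq1$, there are a time $t$ and two disjoint finite sets of inputs with $W\geq\eps$ such that $C_d(t)\leq C\,\Gamma(\eps,N)$ for every node.
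\end{theorem}

\begin{proof}
Choose $k\geq0$ with $\eps\leq\rho^k<\eps/\rho$, and let $t=N(k+1)$. An input is then a list of $N$ arbitrary threads in $A^{k+1}$. Let $\Xi=(\xi_{i\sigma})$ be a matrix of signs indexed by $1\leq i\leq N$ and $\sigma\in A^k$. Define inputs $u_\sigma,v_\sigma$ by
\[
(\pi_iu_\sigma,\pi_iv_\sigma)=
\begin{cases}(\sigma1,\sigma0)&\text{if }\xi_{i\sigma}=1,\\ (\sigma0,\sigma1)&\text{if }\xi_{i\sigma}=-1.\end{cases}
\]
The classes are $\{u_\sigma\}$ and $\{v_\sigma\}$. For each $i$ the sets $\{\pi_iu_\sigma\}$ and $\{\pi_iv_\sigma\}$ are disjoint subsets of $A^{k+1}$, so they are at least $\rho^k$ apart. Hence $W\geq\rho^k\geq\eps$.

Let $\Delta_g\in\R^{m^k}$ have coordinates $G_g(\sigma1)-G_g(\sigma0)$, and put $V=\{\Delta_g:g\in\mathcal G\}$. Then
\[
C_d(t)=\frac{\beta}{2\alpha}\,m^{-k}\,|\Xi\Delta_g|.
\]
By \eqref{basic} the coordinates of $\Delta_g$ are at most $\rho^k$ in absolute value. Thus $|\Delta_g|\leq m^{k/2}\rho^k$ and $\mathrm w(V)\leq m^k\rho^k$. By \eqref{basic} and (c), the set $V$ is covered by $e^{C/\eta}$ balls of radius $m^{k/2}\eta$, and one ball suffices when $\eta\geq\rho^k$. So (b) gives the second estimate
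\[
\mathrm w(V)\leq Cm^{k/2}\int_0^{\rho^k}\eta^{-1/2}\,d\eta\leq Cm^{k/2}\rho^{k/2}.
\]
By (a), some choice of $\Xi$ satisfies
\[
\sup_{g\in\mathcal G}C_d(t)\leq C\rho^km^{-k/2}\Big(\sqrt N+\min\{\rho^{-k/2},m^{k/2}\}\Big).
\]
Since $m^k=\rho^{-kD}$ and $\rho^k$ is comparable to $\eps$, the right side is at most $C\,\Gamma(\eps,N)$.
\end{proof}

\begin{remark}\label{offset}
The theorem remains true if $f(0)$ is arbitrary. Let $z_{k+1}=0$ and $z_j=g(z_{j+1})$ be the rescaled states for the zero input, and put $g_j(y)=g(y+z_{j+1})-z_j$, so that $g_j\in\mathcal G$. The rescaled state for the thread $a\in A^{k+1}$ is
\[
z_0+g_0\big(a_0+g_1(a_1+\cdots+g_k(a_k))\big).
\]
Approximating each $g_j$ within $\eta\rho^{-j/2}$ changes the coordinates of $\Delta_g$ by at most $C\eta$, and it requires at most $\prod_j\exp(C\rho^{j/2}/\eta)\leq e^{C'/\eta}$ choices. The rest of the proof is unchanged.
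\end{remark}

\section{A lower bound on inter-class distance}\label{lowersection}

Fix two classes and put
\[
[h]=\Big(\frac1N\sum_{i=1}^N\lambda_i(h)^2\Big)^{1/2},\qquad \Lambda=\sup_{g\in\mathcal G}\,[G_g].
\]
The seminorm $[\,\cdot\,]$ vanishes on constants and satisfies $[h]\leq2\|h\|_\infty$. The supremum of $C_d(t)$ over all nodes is $\frac{\beta}{2\alpha}\sqrt N\Lambda$. We will bound $[h]$ in terms of $\Lambda$ for larger and larger families of functions $h$.

Four facts are needed. The first says that a node can keep the last $q$ letters in the leading digits of its state, and let them choose a contraction that acts on the remaining digits. Put $b=\rho/(4m)$.

\begin{fact}\label{emulate}
Let $q\geq1$ and $B>0$, and for each $w\in A^q$ let $\phi_w:\R\to\R$ be $\rho$-Lipschitz. Suppose $Y:\Omega\to[-B,B]$ satisfies $Y(a)=\phi_{a|q}(Y(Sa))$ for all $a$. Then $[Y]\leq4Bb^{-q-1}\Lambda$.
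\end{fact}

\begin{proof}
The function $(Y-Y(\zero))/(2B)$ satisfies a recursion of the same kind. So it is enough to prove $[Y]\leq2b^{-q-1}\Lambda$ when $Y(\zero)=0$ and $|Y|\leq1$. Put
\[
H(a)=\sum_{i<q}b^{i+1}a_i+b^{q+1}Y(a),\qquad
\hat H(a)=a_0+H(Sa)=\sum_{i\leq q}b^ia_i+b^{q+1}Y(Sa).
\]
We claim that
\begin{equation}\label{realize}
|H(a)-H(a')|\leq\rho\,|\hat H(a)-\hat H(a')|\qquad\text{for all }a\neq a'.
\end{equation}
Let $j=a\wedge a'$. If $j>q$, the sums over $i$ cancel on both sides, and \eqref{realize} holds because $\phi_{a|q}$ is $\rho$-Lipschitz. If $j\leq q$, then
\[
|H(a)-H(a')|\leq2mb^{j+1}=\tfrac\rho2b^j,\qquad
|\hat H(a)-\hat H(a')|\geq b^j-2mb^{j+1}\geq\tfrac12b^j .
\]
This proves \eqref{realize}. Therefore $g(\hat H(a))=H(a)$ defines a $\rho$-Lipschitz function on a subset of $\R$, with $g(0)=0$. Extend it to a member of $\mathcal G$. Then $G_g=H$, so $[H]\leq\Lambda$. The same holds with $Y$ replaced by $0$, and subtraction gives $b^{q+1}[Y]\leq2\Lambda$.
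\end{proof}

Fix $r\in(0,\rho)$. For a bounded function $F$ on $\Omega$ put
\[
JF=\sum_{j\geq0}r^j\,F\circ S^j .
\]
Call a bounded map $Y:\Omega\to\R^n$ \textit{$q$-local} if $Y(a)-rY(Sa)$ depends only on $a|q$. A node cannot apply a function to $Y$ at the last step alone. It can apply a small multiple of that function at every step, and $J$ describes the first-order effect. Write $\|\Psi\|_{C^s}=\max_{0\leq l\leq s}\|\Psi^{(l)}\|_\infty$.

\begin{fact}\label{linearize}
Let $Y:\Omega\to[-B,B]$ be $q$-local with $B\geq1$. Let $s\geq2$ and $\Psi\in C^s(\R)$. Then for all $\delta,\eta\in(0,1]$,
\[
\big[J(\Psi(Y/\delta))\big]\leq C\,\|\Psi\|_{C^s}\Big(\frac{B\Lambda}{b^q\delta\eta}+\eta^{s-1}\Big),
\]
where $C$ depends only on $m,\rho,r,s$.
\end{fact}

\begin{proof}
Assume $\|\Psi\|_{C^s}=1$. For $|\zeta|\leq\rho-r$ we have $r(1+|\zeta|)\leq\rho$. So by the contraction principle the equation
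\begin{equation}\label{U}
U_\zeta(a)=rU_\zeta(Sa)+\zeta\,\Psi\big(Y(a)/\delta+rU_\zeta(Sa)\big)
\end{equation}
has a unique bounded solution. It satisfies $|U_\zeta|\leq1$ and $U_0=0$. Write $Y(a)-rY(Sa)=y_{a|q}$. Then $Y+\delta U_\zeta$ satisfies the recursion of Fact \ref{emulate} with the $\rho$-Lipschitz maps
\[
\phi_w(y)=ry+y_w+\zeta\delta\,\Psi\big((ry+y_w)/\delta\big).
\]
Applying Fact \ref{emulate} to $Y+\delta U_\zeta$ and to $Y$ gives
\begin{equation}\label{Ubound}
[U_\zeta]\leq CB\Lambda/(b^q\delta).
\end{equation}

The function $\zeta\mapsto U_\zeta(\zero)$ is $C^s$ by the implicit function theorem. By \eqref{U}, so is $\zeta\mapsto U_\zeta(a)$ for every $a$. Differentiating \eqref{U} $l$ times, where $1\leq l\leq s$, gives
\[
\partial_\zeta^lU_\zeta(a)=r\big(1+\zeta\Psi'(\cdots)\big)\,\partial_\zeta^lU_\zeta(Sa)+E_l .
\]
Here $E_l$ is a fixed polynomial in $\zeta$, in values of $\Psi,\dots,\Psi^{(l)}$, and in the derivatives of $U_\zeta(Sa)$ of order less than $l$. If these are bounded by $C$, then $|\partial_\zeta^lU_\zeta(a)|\leq\rho|\partial_\zeta^lU_\zeta(Sa)|+C'$. This bounds the $l$th derivative by $C'/(1-\rho)$, first at $a=\zero$ and then at every $a$. By induction, all derivatives up to order $s$ are bounded uniformly in $a$ and $\zeta$. The case $l=1$, $\zeta=0$ shows that
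\[
\partial_\zeta U_\zeta\big|_{\zeta=0}=J(\Psi(Y/\delta)).
\]

Choose numbers $e_0,\dots,e_{s-1}$ such that $p'(0)=\sum_le_l\,p(l)$ for all polynomials $p$ of degree less than $s$, and let $\zeta_1=\eta(\rho-r)/s$. By Taylor's theorem,
\[
\Big\|J(\Psi(Y/\delta))-\frac1{\zeta_1}\sum_{l<s}e_l\,U_{l\zeta_1}\Big\|_\infty\leq C\zeta_1^{s-1}.
\]
Together with \eqref{Ubound}, this proves the assertion.
\end{proof}

Next we embed $\Omega$ by a local map. The observation about periods in the proof is due to Robson \cite{robson}. It is combined with position-weighted counts of a subword in work on trace reconstruction \cite{chase}.

\begin{fact}\label{embed}
There are $q_0,n_0,C$, depending only on $m$ and $r$, and a $q_0$-local map $P_0:\Omega\to\R^{n_0}$ such that
\[
r^{a\wedge a'}\leq|P_0(a)-P_0(a')|\leq Cr^{a\wedge a'}\qquad\text{for all }a\neq a'.
\]
\end{fact}

\begin{proof}
Choose $\ell$ with $r+r^\ell<1$. Let $I(a)$ be the standard basis vector indexed by the word $a|(2\ell+1)$. The map $(I,JI)$ is $(2\ell+2)$-local, and $P_0$ will be a constant multiple of it. Let $j=a\wedge a'$. The upper bound holds because $I(S^ia)=I(S^ia')$ for $i<j-2\ell$. If $j\leq2\ell$, the lower bound follows from $|I(a)-I(a')|=\sqrt2$.

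Otherwise put $i=j-2\ell$. The words $w=a_i\cdots a_j$ and $w'=a_i'\cdots a_j'$ differ only in their last letter. If they had periods $p,p'\leq\ell$ respectively, then
\[
a_j=a_{j-p}=a_{j-p-p'}=a_{j-p'}=a_j',
\]
which is false. By symmetry assume that $w$ has no period in $\{1,\dots,\ell\}$. Then occurrences of $w$ in $a'$ start more than $\ell$ places apart. The occurrences that start before $i$ are the same in $a$ and $a'$, and only $a$ has one that starts at $i$. So the $w$-coordinate of $JI(a)-JI(a')$ is at least $r^i\big(1-r/(1-r^\ell)\big)$, which is a fixed positive multiple of $r^j$.
\end{proof}

Finally, let $k,q,p\geq1$. The \textit{window} of $\sigma\in A^k$ at position $j$, where $0\leq j<k$, is the word $(S^j\sigma)|q$. In a tuple $(\sigma_1,\dots,\sigma_{2p})$ of words in $A^k$, order the $2pk$ positions $(l,j)$ lexicographically. A position is \textit{new} if its window is nonzero and occurs at no earlier position. The number of new positions is the number of distinct nonzero windows. The following count uses the parsing of Ziv and Lempel \cite{ziv}.

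\begin{fact}\label{count}
At most $m^\nu(2pk+1)^{4p\lceil k/q\rceil}$ tuples have exactly $\nu$ new positions.
\end{fact}

\begin{proof}
Read the words in order, each from $j=0$ until $j\geq k$. At a new position, record its letter and advance by $1$. At any other position, record a pair and advance by $q$. The pair consists of the position itself and either an earlier position with the same window or a flag for the zero window. The tuple can be recovered from this record by copying one letter at a time. The record has at most $\nu$ letters and at most $2p\lceil k/q\rceil$ pairs. Pad the letters with zeros and the pairs with blanks to these lengths. Each pair, blank or not, has at most $(2pk+1)^2$ possible values.
\end{proof}

\begin{theorem}\label{lower}
For every $\tau>0$ there is $c_\tau>0$, depending only on $\tau,m,\alpha,\beta,L$, with the following property. For all $N$ and $t$, all $0<\eps\leq1$, and any two classes with $W\geq\eps$, some periodic node has
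\[
C_d(t)\geq c_\tau\,\eps^\tau\,\Gamma(\eps,N).
\]
\end{theorem}

\begin{proof}
In this proof $c$ and $C$ may depend on $\tau\in(0,1)$. We write $X\lesssim X'$ if $X\leq C\eps^{-K\tau}X'$, where $K$ depends only on $m$ and $\rho$. We will show, for all small $\tau$, that $W\geq\eps$ implies
\begin{align}
\eps^{1+D/2}&\lesssim\Lambda\qquad\text{for every }N,\label{goalA}\\
\eps^{\max\{1,(D+1)/2\}}&\lesssim\Lambda\qquad\text{for }N=1.\label{goalB}
\end{align}
This is enough. Indeed, for general $N$ some thread has $W_i\geq\eps$, and \eqref{goalB} applies to that thread alone. Together with \eqref{goalA} this gives
\[
\Gamma(\eps,N)\leq\sqrt N\eps^{1+D/2}+\eps^{\max\{1,(D+1)/2\}}\lesssim\sup_{g\in\mathcal G}C_d(t).
\]
Since $\tau$ is arbitrarily small and every node can be made periodic, the theorem follows. In proving \eqref{goalA} and \eqref{goalB} we may assume that $\eps$ is smaller than any given constant.

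Put $r=\rho^{1+\tau}$ and $p=\lceil1/\tau\rceil$. Take $P_0,q_0,n_0$ from Fact \ref{embed}. Choose an integer $s\geq2$ and an odd integer $n\geq\max\{3,n_0\}$ such that
\begin{equation}\label{params}
\tau(s-1)\geq D+2,\qquad m^{2p}\,r^{\tau(n-1)}\leq1,
\end{equation}
and regard $P_0$ as a map into $\R^n$.

\begin{enumerate}[(I)]
\item \textit{Choice of a depth.}
For $\sigma\in A^k$ let $\one_\sigma$ be the indicator function of $\{a:a|k=\sigma\}$, and put
\[
M_k=\bigg(\frac1N\sum_{i=1}^N\Big(\sum_{\sigma\in A^k}|\lambda_i(J\one_\sigma)|\Big)^2\bigg)^{1/2}.
\]
Each inner sum equals $\lambda_i(JF)$ for some $F$ with $|F|=1$, so $M_k\leq2/(1-\rho)$.

Choose $1$-Lipschitz functions $h_i$ with $h_i(\zero)=0$ and $\lambda_i(h_i)=W_i$. The function $F_i=h_i-r\,h_i\circ S$ is $2$-Lipschitz, vanishes at $\zero$, and satisfies $JF_i=h_i$. In the series
\[
F_i(a)=\sum_{k\geq1}\big(F_i(a|k)-F_i(a|(k-1))\big),
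\]
the $k$th term depends only on $a|k$ and is bounded by $2m\rho^{k-1}$. By Minkowski's inequality,
\[
\eps\leq W\leq2m\sum_{k\geq1}\rho^{k-1}M_k.
\]
Let $k_1$ be the least integer with $4m\rho^{k_1}/(1-\rho)^2\leq\eps/2$. Then $\rho^{k_1}$ is comparable to $\eps$, and the terms with $k>k_1$ contribute at most $\eps/2$. Hence we can fix $k\in\{1,\dots,k_1\}$ with
\begin{equation}\label{depth}
\eps\lesssim\rho^kM_k .
\end{equation}

Put $\delta=r^k$ and $q=\lceil\tau k_1\rceil$. Then $q\geq q_0$ for small $\eps$, and each of $b^{-q}$, $m^q$, $r^{-q}$, $\rho^k/\delta$, $\delta^{-1/(2p)}$ and $k_1^C$ is $\lesssim1$. Fact \ref{linearize} with $\eta=\eps^\tau$ shows that, for every real $q$-local $Y$ with $|Y|\leq C$,
\begin{equation}\label{test}
\big[J(\Psi(Y/\delta))\big]\lesssim\|\Psi\|_{C^s}\,\Theta,\qquad\text{where }\Theta=\rho^{-k}\Lambda+\eps^{D+2}.
\end{equation}
In the remaining parts we prove that
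\begin{align}
M_k&\lesssim m^{k/2}\,\Theta&&\text{for every }N,\label{MA}\\
M_k&\lesssim\max\{1,m\rho\}^{k/2}\,\Theta&&\text{for }N=1.\label{MB}
\end{align}
We have $m^k\leq C\eps^{-D}$ and $\max\{1,m\rho\}^k\leq C\eps^{-\max\{0,D-1\}}$. So these bounds and \eqref{depth} give \eqref{goalA} and \eqref{goalB} with $\Lambda+\eps^{D+2}$ in place of $\Lambda$. When $K\tau<1$ and $\eps$ is small, the term $\eps^{D+2}$ is absorbed by the left side.

\item \textit{All threads at once.}
This part adapts the Fourier argument of \cite{bobkov}. By Fact \ref{embed}, the sets
\[
V_\sigma=\{P_0(a)/\delta:a|k=\sigma\},\qquad\sigma\in A^k,
\]
have diameter at most $C$ and mutual distances at least $1$. Mollify the indicator function of the $\frac14$-neighborhood of $V_\sigma$ with a fixed kernel of radius $\frac1{16}$. The result $\chi_\sigma$ equals $1$ within distance $\frac18$ of $V_\sigma$ and vanishes beyond distance $\frac38$. These functions have disjoint supports of bounded diameter, and their derivatives of each order are bounded uniformly in $\sigma$ and $k$.

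If $\sum_\sigma\varphi_\sigma^2=1$, then $\chi=\sum_\sigma\varphi_\sigma\chi_\sigma$ has norm at most $C$ in the Sobolev space $H^{s+n}(\R^n)$, and $\sum_\sigma\varphi_\sigma\one_\sigma=\chi(P_0/\delta)$. Express $\chi$ by Fourier inversion, apply $\lambda_i\circ J$ and the Schwarz inequality, and take the supremum over $(\varphi_\sigma)$. This gives
\[
\sum_\sigma\lambda_i(J\one_\sigma)^2\leq C\int_{\R^n}
\frac{\lambda_i\big(J\cos(\xi\cdot P_0/\delta)\big)^2+\lambda_i\big(J\sin(\xi\cdot P_0/\delta)\big)^2}{(1+|\xi|)^{2s+2n}}\,d\xi .
\]
Average over $i$, and apply \eqref{test} with $Y=\xi\cdot P_0/|\xi|$ and with $\Psi(y)=\cos(|\xi|y)$ or $\sin(|\xi|y)$. Since $\|\Psi\|_{C^s}\leq(1+|\xi|)^s$, we obtain
\[
\frac1N\sum_i\sum_\sigma\lambda_i(J\one_\sigma)^2\lesssim\Theta^2.
\]
The Schwarz inequality in $\sigma$ now gives \eqref{MA}.

\item \textit{One thread: a random embedding.}
Let $N=1$, and choose signs $\varphi_\sigma$ with $M_k=\lambda_1\big(J\sum_\sigma\varphi_\sigma\one_\sigma\big)$. Let $T_w$, $w\in A^q$, be independent random vectors with a fixed smooth radial density supported in the unit ball of $\R^n$. Put
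\[
Q(a)=\gamma r^q\sum_{j\geq0}r^j\,T_{(S^ja)|q},\qquad\gamma=\frac{1-r}{16},\qquad P=P_0+Q.
\]
The map $P$ is $q$-local and $|P|\leq C$. The terms with $j\leq(a\wedge a')-q$ are the same for $a$ and $a'$, so $|Q(a)-Q(a')|\leq r^{a\wedge a'}/8$. We claim that, for every outcome,
\begin{equation}\label{exact}
\one_\sigma(a)=\chi_\sigma\big((P(a)-Q(\sigma))/\delta\big).
\end{equation}
If $a|k=\sigma$, the argument of $\chi_\sigma$ is within $\frac18$ of $V_\sigma$. Otherwise $j=a\wedge\sigma<k$, and its distance from $V_\sigma$ is at least $r^{j-k}-\frac18r^{j-k}>\frac38$. This proves \eqref{exact}.

Apply Radon inversion to $\chi_\sigma$, and write $\psi_{\sigma,\omega}=c_nh_{\sigma,\omega}^{(n-1)}$ as in (d). Each $h_{\sigma,\omega}$ is supported in an interval of length at most $C$, does not depend on the vectors $T_w$, and has derivatives of each order bounded uniformly in $\sigma,\omega,k$. Put
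\[
\Psi_\omega(y)=\sum_{\sigma\in A^k}\varphi_\sigma\,\psi_{\sigma,\omega}(y-Z_\sigma),\qquad Z_\sigma=\omega\cdot Q(\sigma)/\delta .
\]
By \eqref{exact}, $\sum_\sigma\varphi_\sigma\one_\sigma=\E_\omega\Psi_\omega(\omega\cdot P/\delta)$. So \eqref{test} gives $M_k\lesssim\Theta\,\E_\omega\|\Psi_\omega\|_{C^s}$ for every outcome. To obtain \eqref{MB}, it remains to show that
\begin{equation}\label{flat}
\E_T\|\Psi_\omega\|_{C^s}\lesssim\max\{1,m\rho\}^{k/2}\qquad\text{uniformly in }\omega .
\end{equation}

\item \textit{One thread: square-root cancellation.}
Fix $\omega$. The variables $\theta_w=\omega\cdot T_w$ are independent, with a common density in $C_c^\infty(\R)$ that does not depend on $\omega$. The variable
\[
Z_\sigma=\gamma r^{q-k}\sum_{j\geq0}r^j\,\theta_{(S^j\sigma)|q}
\]
involves $\theta_w$ only if $w$ is zero or is a window of $\sigma$. All terms have positive coefficients. So if $w$ is the window at position $j$, the total coefficient of $\theta_w$ is at least $\gamma r^{q-k+j}$.

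Fix $y\in\R$ and $0\leq i\leq s+1$, and put $X_\sigma=\varphi_\sigma\psi^{(i)}_{\sigma,\omega}(y-Z_\sigma)$. Then $|X_\sigma|\leq C$ and
\begin{equation}\label{moment}
\E_T\,\Psi_\omega^{(i)}(y)^{2p}=\sum_{(\sigma_1,\dots,\sigma_{2p})}\E_T\,X_{\sigma_1}\cdots X_{\sigma_{2p}}.
\end{equation}

Call a tuple \textit{free} if some $\sigma_l$ has, at a position $j\leq k-2q$, a nonzero window $w$ that is not a window of any $\sigma_{l'}$ with $l'\neq l$. In that case only the factor $X_{\sigma_l}$ depends on $\theta_w$, and the coefficient of $\theta_w$ in $Z_{\sigma_l}$ is at least $\gamma r^{-q}$. Since $\psi_{\sigma_l,\omega}$ is an $(n-1)$st derivative, we may integrate by parts $n-1$ times against the density of $\theta_w$. This bounds the corresponding term of \eqref{moment} by $Cr^{q(n-1)}$. There are at most $m^{2pk}$ tuples, and $q\geq\tau k$. By \eqref{params}, the free tuples contribute at most $C$ in total.

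Now consider a tuple that is not free, with $\nu$ distinct nonzero windows. Those that occur at a position $j\leq k-2q$ occur at least twice, so there are at most $pk$ of them. There are at most $4pq$ positions with $j>k-2q$. Hence
\begin{equation}\label{half}
\nu\leq pk+4pq.
\end{equation}
Let $\nu_l$ be the number of new positions in $\sigma_l$, so that $\sum_l\nu_l=\nu$. If $\nu_l\geq1$, the first new position in $\sigma_l$ has $j\leq k-\nu_l$. Let $w$ be its window. Then $X_{\sigma_1},\dots,X_{\sigma_{l-1}}$ do not depend on $\theta_w$, and the coefficient of $\theta_w$ in $Z_{\sigma_l}$ is at least $\gamma r^{q-\nu_l}$. The density of $\theta_w$ is bounded and $\int|\psi^{(i)}_{\sigma_l,\omega}|\leq C$. Integrating first in $\theta_w$ therefore gives
\[
\E_T|X_{\sigma_1}\cdots X_{\sigma_l}|\leq Cr^{\nu_l-q}\,\E_T|X_{\sigma_1}\cdots X_{\sigma_{l-1}}|.
\]
The same inequality is trivial when $\nu_l=0$. So the tuple contributes at most $Cr^{\nu-2pq}$.

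We sum these bounds using Fact \ref{count}, \eqref{half}, and $k/q\leq1/\tau$:
\begin{align*}
\E_T\,\Psi_\omega^{(i)}(y)^{2p}&\leq C+Ck_1^C\,r^{-2pq}\sum_{\nu\leq pk+4pq}(mr)^\nu\\
&\leq Ck_1^{C}\Big(r^{-q}m^{2q}\max\{1,m\rho\}^{k/2}\Big)^{2p}.
\end{align*}
Finally, $\Psi_\omega$ is supported in $[-C/\delta,C/\delta]$, and the Sobolev inequality on the line gives
\[
\|\Psi_\omega\|_{C^s}^{2p}\leq C\sum_{i=0}^{s+1}\int_\R\Psi_\omega^{(i)}(y)^{2p}\,dy.
\]
Taking expectations and then $(2p)$th roots, we find
\[
\E_T\|\Psi_\omega\|_{C^s}\leq C\,\delta^{-1/(2p)}\,k_1^C\,r^{-q}m^{2q}\max\{1,m\rho\}^{k/2}.
\]
This is \eqref{flat}.\qedhere
\end{enumerate}
\end{proof}

The two theorems agree in the dependence on $N$ and in every exponent, but they leave a gap of size $\eps^{o(1)}$.

\begin{question}
Can $\eps^\tau$ in Theorem \ref{lower} be replaced by a negative power of $\log(2/\eps)$?
\end{question}

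\section{Separation and classification}\label{sepsection}

Among weight vectors of length one, the largest difference between the average outputs of the two classes at time $t$ is $2C_d(t)$. So Theorem \ref{lower} is a converse, for class averages and a suitable node, to the Lipschitz estimate of \cite{dimarco}. It also determines the behavior of the separation metric. For two classes, the intra-class variance and the separation of \cite[Definitions 4.2 and 4.3]{dimarco} are
\begin{gather*}
C_v(t)=\tfrac12\E\big|x^{(u)}(t)-\E\, x^{(u)}(t)\big|+\tfrac12\E\big|x^{(v)}(t)-\E\, x^{(v)}(t)\big|,\\
\Sep(t)=\frac{C_d(t)}{C_v(t)+1}.
\end{gather*}

\begin{corollary}\label{sep}
Fix $N$. Let $\mathrm s(\eps)$ be the infimum of $\sup_f\Sep(t)$ over all $t$ and all pairs of classes with $W\geq\eps$. Then
\[
\lim_{\eps\to0}\frac{\log\mathrm s(\eps)}{\log\eps}=
\begin{cases}
1&\text{if }\alpha L\leq1/m,\\[1mm]
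\dfrac12+\dfrac{\log m}{2\log(1/\alpha L)}&\text{if }1/m<\alpha L<1.
\end{cases}
\]
\end{corollary}

\begin{proof}
All states have length at most $C\sqrt N$, so $cN^{-1/2}C_d(t)\leq\Sep(t)\leq C_d(t)$. Apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

For example, binary inputs with $\alpha L=1/\sqrt2$ have exponent $3/2$.

\begin{remark}
No power of $\eps$ is a lower bound if the inputs may take all values in $[0,1]$. Using the $m$ values $0,\frac1{m-1},\dots,1$ only rescales $\beta$ and $W$, so Theorem \ref{upper} applies for every $m$, and $D\to\infty$ with $m$.
\end{remark}

\subsection{Injective nodes}

The nodes of Section \ref{lowersection} are not required to be injective, whereas \cite{dimarco} recommends injectivity. By itself, injectivity does not keep inputs apart. If $\rho+\rho^2=1$ and $g(y)=\rho y$ on $[-R,R]$, then the threads $100$ and $011$ give the same state. (Thus the conclusion of \cite[Fact 4.4]{dimarco}, which holds at the first time two inputs differ, can fail later.) A suitable injective node does, however, separate any two classes with $W>0$.

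\begin{theorem}\label{injective}
For $0<\eps\leq1$ and any two classes with $W\geq\eps$, some strictly increasing node has
\[
C_d(t)\geq c\,\eps^{\max\{1,D\}}/\log^2(2/\eps).
\]
\end{theorem}

\begin{proof}
Choose $i$ and a $1$-Lipschitz function $h$ with $h(\zero)=0$ and $\lambda_i(h)\geq\eps$. Let $k$ be the least integer with $R\rho^k\leq\eps/4$. Then $h_k(a)=h(a|k)$ satisfies $\lambda_i(h_k)\geq\eps/2$. Put
\[
r=\min\{\rho,1/m\},\qquad\kappa=(r/\rho)^k/R,\qquad\gamma=\rho/(6mk^2).
\]
Order $A^k$ lexicographically. For $\zeta\in\{0,1\}$ define $H=H_\zeta$ on $A^k$ by $H(\zero)=0$ and
\[
H(\sigma')-H(\sigma)=\gamma\Big(2(k-j)r^j+\zeta\kappa\big(h(\sigma')-h(\sigma)\big)\Big)
\]
whenever $\sigma<\sigma'$ are consecutive and $j=\sigma\wedge\sigma'$. Since $\kappa|h(\sigma')-h(\sigma)|\leq\kappa R\rho^j\leq r^j$,
\begin{equation}\label{gaps}
\gamma r^j\big(2(k-j)-1\big)\leq H(\sigma')-H(\sigma)\leq\gamma r^j\big(2(k-j)+1\big).
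\end{equation}
At most $m^{j+1}$ consecutive pairs have $\sigma\wedge\sigma'=j$. Hence $0\leq H\leq3mk^2\gamma=\rho/2$.

Extend $H$ by $H(a)=H(a|k)$, and put $\hat H(a)=a_0+H(Sa)$. Let $a<a'$ be consecutive in $A^{k+1}$, with $j=a\wedge a'$. We claim that $\hat H(a)<\hat H(a')$ and
\[
0\leq H(a')-H(a)\leq\rho\big(\hat H(a')-\hat H(a)\big).
\]
If $j=0$, then $\hat H(a')-\hat H(a)\geq\frac12$, and the claim holds because $H$ is increasing with values in $[0,\rho/2]$. If $j\geq1$, then $Sa$ and $Sa'$ are consecutive in $A^k$, so \eqref{gaps} gives
\[
\hat H(a')-\hat H(a)\geq\gamma r^{j-1}\big(2(k-j)+1\big).
\]
For $j<k$ the claim follows by applying \eqref{gaps} to the consecutive words $a|k$ and $a'|k$. For $j=k$ we have $H(a')=H(a)$.

Define $g(\hat H(a))=H(a)$ for $a\in A^{k+1}$, interpolate linearly, and extend by constants. Then $g\in\mathcal G$ is nondecreasing and $G_g=H$. Since $H_1-H_0=\gamma\kappa h_k$, one of the two functions $g$ satisfies
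\[
|\lambda_i(G_g)|\geq\gamma\kappa\eps/4\geq c\,\eps^{\max\{1,D\}}/\log^2(2/\eps).
\]
Finally, replace $g(y)$ by $(1-\eta)g(y)+\eta\rho y$. This is a strictly increasing member of $\mathcal G$, and by \eqref{basic} it retains half of the bound when $\eta>0$ is small.
\end{proof}

So for $\alpha L\leq1/m$ the exponent of Corollary \ref{sep} is attained by injective nodes. For $\alpha L>1/m$ we have shown only that their exponent lies between $(D+1)/2$ and $D$. We do not know whether they can match periodic nodes in that range.

\end{document}
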